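\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SU}{SU}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Diameter barriers for array and tensor scaling:\\ constant precision and sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Array scaling and tensor scaling are convex and geodesically convex optimization problems, respectively. Franks and Reichenbach showed that for instances of format $n\times n\times n$, all $\eps$-approximate solutions can lie at distance $\Omega(2^{n/3}\log(1/\eps))$ from the origin, provided that $\eps\le\exp(-Cn^2\log n)$. They asked whether the condition on $\eps$ can be relaxed, what the right exponent is, and how small the margin and the gap of these problems are.

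We prove the lower bound $2.63^n\log(1/\eps)$ for every $\eps$ below an absolute constant, using a single sparse $0/1$ tensor. For $d$ factors of dimension $n$, we show that the worst-case diameter is $2^{\Theta(nd\log d)}\log(1/\eps)$ and that margin and gap are $2^{-\Theta(nd\log d)}$. As $d\to\infty$ we determine all three quantities up to a factor $\exp(o(nd))$, uniformly in $n$.
\end{abstract}

\section{Introduction}

Scaling problems ask for a vector of least norm in the closure of a group orbit. For a commutative group this is a geometric program, with matrix scaling and array scaling as the standard examples. For a noncommutative group it is a geodesically convex program, with operator scaling and tensor scaling as the standard examples. In both settings, running times are governed by the \emph{diameter}, which is the distance from the origin to an approximate solution, and by condition measures called \emph{margin} and \emph{gap} \cite{BFG}.

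Franks and Reichenbach \cite{FR} discovered that these quantities behave exponentially once there are three tensor factors. Their diameter bound needs an extremely small error and does not grow with the number $d$ of factors. Their bounds on margin and gap leave logarithmic factors open in the exponent. We prove the following.
\begin{enumerate}
\item[i)] For $3$-dimensional arrays and $3$-tensors, the diameter is exponential already at constant error. The base of the exponential improves from $2^{1/3}\approx1.26$ to $2.63$.
\item[ii)] For all $d\ge3$, the logarithms of diameter, inverse margin and inverse gap have order $nd\log d$. For large $d$ we find them up to an additive error $O(nd/\log d)$.
\end{enumerate}
We now state these results precisely, first for arrays and then for tensors. Throughout, $n\ge2$, logarithms are natural, and ``large'' means larger than an absolute constant.

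\subsection{The commutative setting: array scaling}

We use the language of $d$-partite hypergraphs. The standard basis vectors $y_{a,i}$ of $\RR^{dn}$, for $a\in[d]$ and $i\in[n]$, are the \emph{vertices}, and $y_{a,i}$ lies in \emph{part} $a$. An \emph{edge} $e=(i_1,\dots,i_d)\in[n]^d$ is identified with the vector $\sum_a y_{a,i_a}$. Its \emph{weight} $\bar e=e-\frac1n\one$ is its orthogonal projection to $V:=(\one_n^\perp)^d$. For a set $S$ of edges, $\bar S$ is the set of their weights. For a nonzero array $p\colon[n]^d\to\RR_{\ge0}$, put
\[
f_p(x):=\sum_e p_e\exp(\bar e\cdot x),\qquad \capa(p):=\inf_{x\in\RR^{dn}}f_p(x).
\]
We call $x$ an \emph{$\eps$-minimizer} if $f_p(x)\le\capa(p)+\eps\|p\|_1$. For arrays of unit sum this is the notion used in \cite{FR}. Let $D_p(\eps)$ be the least Euclidean norm of an $\eps$-minimizer, and let $D_{n,d}(\eps):=\sup_pD_p(\eps)$.

\subsubsection{Diameter bounds}

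\paragraph{Known bounds.}
Matrix scaling has a polynomial diameter bound \cite{CMTV}, while general geometric programs do not \cite{SV}. For $d\ge3$, the best lower bound we know of is \cite[Theorem~1.1, Corollary~3.7]{FR}:
\[
D_{n,d}(\eps)=\Omega\big(2^{n/3}\log(1/\eps)\big)\qquad\text{for }\eps\le\exp(-Cn^2\log n).
\]
The arrays used there have entries with $O(n)$ bits. For $d=3$ the same paper records the upper bound $O(n^{3/2}2^{6n}\log(1/\eps))$, derived from \cite{SV}.

\paragraph{Main theorems.}
Our first result concerns three factors.

\begin{thm}\label{thm:three}
There is a constant $0<\eps_0\le1/16$ such that for all large $n$ there is an array $p\in\{0,1\}^{n\times n\times n}$ with at most $10n$ ones, $\capa(p)\ge\|p\|_1/10$, and
\[
D_p(\eps)\ge 2.63^n\log(1/\eps)\qquad\text{for all }0<\eps\le\eps_0 .
\]
\end{thm}

For general $d$ the answer is expressed through
\[
\Lambda(n,d):=\left(\frac{((n-1)d)^{n-1}}{n^n}\right)^{d/2}.
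\]

\begin{thm}\label{thm:general}
There are absolute constants $C,d_0$ such that the following hold for $d\ge3$.
\begin{enumerate}
\item[(a)] $D_{n,d}(\eps)\le n^2d\,\Lambda(n,d)\log(1/\eps)$ for all $0<\eps<1$.
\item[(b)] If $d\ge d_0$, there is an integer array $p$ with $\|p\|_1=O(n^3d)$, $\capa(p)\ge\|p\|_1/4$, and
\[
D_p(\eps)\ge\Lambda(n,d)\exp(-Cnd/\log d)\,\log(1/\eps)\qquad\text{for all }0<\eps\le1/16 .
\]
\item[(c)] If $nd$ is large and $0<\eps\le\eps_0$, then $D_{n,d}(\eps)=2^{\Theta(nd\log d)}\log(1/\eps)$.
\end{enumerate}
\end{thm}

\paragraph{Implications and relation to the literature.}
Consider any method that starts at the origin and takes steps of polynomial length. On the array of Theorem~\ref{thm:three}, it needs exponentially many steps to reach a value within a factor $1+\eps_0$ of the capacity. This confirms the expectation in \cite[Section~1.1.1]{FR} that the restriction on $\eps$ can be relaxed. Note that $\eps$ measures the objective value, not the error in the marginals.

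The same section of \cite{FR} asks for the constant in the exponent. Fix $\eps\le1/16$ and $d\ge d_0$. By Theorem~\ref{thm:general}, every limit point of $\frac1n\log D_{n,d}(\eps)$ as $n\to\infty$ equals $\frac d2\log d-O(d/\log d)$. For $d=3$ we do not determine the constant. We narrow the range of the base from $[1.26,64]$ to $[2.63,5.2]$, where the upper end comes from $\Lambda(n,3)\le3^{3n/2}$. We have not optimized $\eps_0$ or $d_0$.

\subsubsection{Margins}

The \emph{margin} of array scaling is
\[
\gamma(n,d):=\min\{\dist(0,\conv\bar S): \emptyset\ne S\subseteq[n]^d,\ 0\notin\conv\bar S\}.
\]
For $d\ge3$ it is at least $(n\sqrt d)^{-dn-1}$ \cite{BFG} and at most $2^{-\Omega(nd)}$ \cite{FR}. For $d=3$, the upper bound of \cite{FR} is $2^{-n+1}$ and builds on \cite{Kra}.

\begin{thm}\label{thm:margin}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] $\gamma(n,d)^{-1}\le n^2d\,\Lambda(n,d)$.
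\item[(b)] $\gamma(n,d)^{-1}\ge\Lambda(n,d)\exp(-O(nd/\log d))$ for large $d$ and all $n$.
\item[(c)] $\gamma(n,3)\le2.63^{-n}$ for large $n$, and $\gamma(n,d)=2^{-\Theta(nd\log d)}$ for large $nd$.
\end{enumerate}
\end{thm}

It is asked in \cite[Section~1.1.2]{FR} whether the exponent has order $nd$ or $nd(\log n+\log d)$. In general it has neither order. The case $n=2$ is the classical problem of ill-conditioned sign matrices, where the leading term $\frac d2\log d$ is due to H\aa stad \cite{Has} and Alon and Vu \cite{AV}. Our concern is arbitrary $n$.

\subsubsection{Proof techniques}

As in \cite{SV,FR}, we build a Newton polytope with a face through the origin and further weights that are very close to the span of that face. To obtain the closeness, we start from a family of edges that spans a large \emph{volume}. Minkowski's second theorem turns this volume into a few relations of the form ``one short vector is a huge multiple of another'', and we connect these relations in series. This use of successive minima is in the spirit of \cite{BV}. Series connection of ill-conditioned systems appears in \cite{AV}.

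For large $d$, the volume comes from Paley-type matrices, combined by a recursion familiar from orthogonal arrays \cite{AK}. For $d=3$, it comes from the Mahler measure of a trinomial, and $2.63$ is just below the cube of Smyth's constant $1.38135\ldots$ \cite{Smy}. Constant precision comes from putting many weights off the face, arranged so that their sum telescopes.

\subsection{The noncommutative setting}

Let $G=\SL(n,\CC)^d$ act on $(\CC^n)^{\otimes d}$. For a tensor $v\neq0$ and a $d$-tuple $X$ of traceless Hermitian matrices, put
\[
f_v(X):=\|\exp(X/2)\cdot v\|^2,\qquad \capa(v):=\inf_Xf_v(X)=\inf_{g\in G}\|g\cdot v\|^2 .
\]
The geodesic distance of $\exp X$ from the identity is $\|X\|_F$. Let $D_v(\eps)$ be the least $\|X\|_F$ such that $f_v(X)\le\capa(v)+\eps\|v\|^2$. The \emph{gap} $\gamma_G(n,d)$ is the minimum of $\|\nabla\log f_v(0)\|_F$ over all $v\ne0$ with $\capa(v)=0$.

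\begin{thm}\label{thm:nc}
Theorems~\ref{thm:three} and~\ref{thm:general} hold for tensor scaling, with a tensor $v$ in place of $p$ and $\|v\|^2$ in place of $\|p\|_1$. Theorem~\ref{thm:margin} holds for the gap $\gamma_G(n,d)$.
\end{thm}

\paragraph{Implications and relation to the literature.}
A diameter bound for $\eps$ larger than the gap is requested in \cite[Section~1.2.1]{FR}. Theorem~\ref{thm:nc} gives one for constant $\eps$. In \cite{FR} the tensor depends on $\eps$, and tuples of tensors are needed when $d>3$. Here one tensor serves for all $\eps$. The result also bears on geodesic interior point methods \cite{HNW}, because the barrier parameter of a geodesic ball must grow polynomially with its radius \cite{CNW}.

\subsection{Organization of the paper}

Section~\ref{sec:margin} proves Theorem~\ref{thm:margin}(a) and (b). Section~\ref{sec:diam} proves the diameter bounds for arrays, together with Theorem~\ref{thm:margin}(c). Section~\ref{sec:nc} treats tensors. Two technical lemmas are proved in the appendices.

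\section{The geometry of array scaling}\label{sec:margin}

A \emph{fractional perfect matching} is a function $w\ge0$ on edges with $\sum_ew_ee=\one$. It satisfies $\sum_ew_e=n$ and $\sum_ew_e\bar e=0$. A \emph{labeling} is a vector $h\in\RR^{dn}$, and $h\cdot u$ is the \emph{level} of $u$. If some fractional perfect matching uses only edges of level zero, then $h\cdot\one=0$, so $h\cdot\bar e=h\cdot e$ for all edges $e$. A \emph{root} is a difference of two distinct vertices of one part.

We record two direct consequences of the definition of $\Lambda$. For real $x\ge1$,
\begin{equation}\label{eq:Lambda}
0\le\tfrac{(n-1)x}2\log x-\log\Lambda(n,x)\le\tfrac x2(1+\log n),\qquad
\left|\tfrac{\partial}{\partial x}\log\Lambda(n,x)\right|=O(n\log(2x)).
\end{equation}

\subsection{Bounding the margin}

The lower bound on the margin is the usual argument by Cramer's rule and Hadamard's inequality.

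\begin{proof}[Proof of Theorem~\ref{thm:margin}(a)]
Let $k=(n-1)d=\dim V$. All weights have norm $\rho=\sqrt{d(1-1/n)}\ge1$, and $\Lambda(n,d)=\rho^kn^{-d/2}$. The roots generate a lattice of covolume $n^{d/2}$. It has index $n$ in the lattice generated by the weights. So a basis of $V$ consisting of weights spans volume at least $n^{d/2-1}$, and each vector of its dual basis has norm at most $\rho^{k-1}n^{1-d/2}\le n\Lambda(n,d)$.

Suppose $0\notin\conv\bar S$. Then the polyhedron $\{h\in V:h\cdot\bar e\ge1\text{ for }e\in S\}$ is nonempty. A minimal face of it is an affine space defined by equations $h\cdot\bar e=1$ for linearly independent weights $\bar e$. Extend these to a basis of weights, and let $h$ be the sum of the dual basis vectors. Then $h$ lies in that face, and therefore $\dist(0,\conv\bar S)^{-1}\le\|h\|\le kn\Lambda(n,d)$.
\end{proof}

Our upper bounds on the margin use the next lemma.

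\begin{lem}\label{lem:witness}
Let $\Gamma$ be the support of a fractional perfect matching and let $\Gamma_+$ be a set of edges. Suppose a labeling $h$ has level $0$ on $\Gamma$ and constant level $c>0$ on $\Gamma_+$. If $\xi\in V\cap(\conv\Gamma_++\spn\Gamma)$, then some $S\subseteq\Gamma\cup\Gamma_+$ satisfies $0<\dist(0,\conv\bar S)\le\|\xi\|$.
\end{lem}

\begin{proof}
Let $P=\conv(\bar\Gamma\cup\bar\Gamma_+)$. Projecting to $V$ gives $\xi\in\conv\bar\Gamma_++\spn\bar\Gamma$. Since $\conv\bar\Gamma$ is a neighbourhood of $0$ in $\spn\bar\Gamma$, we have $\tau\xi\in P$ for small $\tau>0$. Take the largest such $\tau$. It is at most $1$, because $h\cdot\xi=c$ and all levels in $P$ are at most $c$. The point $\tau\xi$ lies in the relative interior of a face $\conv\bar S$ of $P$. If this face contained $0$, the segment from $0$ to $\tau\xi$ could be prolonged inside it, contrary to the choice of $\tau$.
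\end{proof}

\subsection{From volume to large multiples}

Call a list of integer vectors \emph{primitive} if it is a basis of the lattice of all integer points in its real span. Its \emph{volume} is the square root of its Gram determinant.

\begin{lem}\label{lem:lattice}
Let $t\ge1$, and let $a_1,\dots,a_{N-t}\in\ZZ^N$ be primitive, with span $U$ and volume $H$. Let $B=\max_l\sum_i|(a_i)_l|$. Then for $j\in[t]$ there are positive integers $m_j$ and vectors $u_j,u_j'\in\ZZ^N$, with entries at most $B+\sqrt t+1$ in absolute value, such that
\[
u_1,\dots,u_t\text{ are linearly independent modulo }U,\qquad u_j'-m_ju_j\in U,\qquad m_1\cdots m_t\ge H .
\]
\end{lem}

\begin{proof}
Project $\ZZ^N$ orthogonally to $U^\perp$. Since the $a_i$ extend to a basis of $\ZZ^N$, the image is a lattice of covolume $1/H$. Choose linearly independent vectors $z_1,\dots,z_t$ in it that attain the successive minima. The lattice is generated by vectors of norm at most $1$, so $\|z_j\|\le1$. The unit ball contains a cube of side $2/\sqrt t$, so Minkowski's second theorem gives $\prod_j\|z_j\|\le t^{t/2}/H$. Put $m_j=\lceil\sqrt t/\|z_j\|\rceil$. Then $\prod_jm_j\ge H$ and $\|m_jz_j\|\le\sqrt t+1$.

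Every point $z$ of the projected lattice has an integer preimage of the form $z+\sum_ic_ia_i$ with $|c_i|\le1/2$. Let $u_j$ and $u_j'$ be such preimages of $z_j$ and $m_jz_j$.
\end{proof}

When we apply the lemma, we write $L=m_1\cdots m_t$ and let $\phi$ be the linear functional with
\begin{equation}\label{eq:phi}
\phi|_U=0,\qquad\phi(u_j)=m_1\cdots m_{j-1}.
\end{equation}
Thus $\phi(u_1)=1$, and $\phi(u_j')=\phi(u_{j+1})$ for $j<t$.

\subsection{$d$-tensors}

For an edge $e$, let $\hat e\in\{0,1\}^{(n-1)d}$ be obtained by deleting the coordinates $(a,n)$. The following lemma is proved in Appendix~\ref{app:volume}.

\begin{lem}\label{lem:volume}
Let $d$ be large and $n\le\log^3d$, and put $d'=d+1+3\lceil d^{2/3}\rceil$. There are $(n-1)d+1$ edges $e\in[n]^{d'}$ whose vectors $\hat e$ form a primitive list of volume at least $\Lambda(n,d)\exp(-O(nd/\log d))$.
\end{lem}

We have to realize the relations from Lemma~\ref{lem:lattice} by edges that lie in a fractional perfect matching. Let $\delta_i=(i,\dots,i)$. Call a labeling $h$ \emph{balanced} if every $\delta_i$ has level zero. For such $h$, let $\Gamma(h)$ be the union of the supports of all fractional perfect matchings that use only edges of level zero. By averaging, $\Gamma(h)$ is itself such a support. Write $u\equiv u'$ if $u-u'\in\spn\Gamma(h)$. Congruent vectors have equal levels. Moreover, for $I\subseteq[d]$ and $i\ne j$,
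\begin{equation}\label{eq:switch}
u=\sum_{a\in I}(y_{a,i}-y_{a,j})\text{ has level }0\quad\Longrightarrow\quad u\equiv0,
\end{equation}
because the edges $\delta_i-u$ and $\delta_j+u$ can replace $\delta_i$ and $\delta_j$ in the diagonal matching.

\begin{dfn}
A balanced labeling has \emph{gain} $L>0$ if there are roots $\alpha,\beta$ of nonzero level with $\beta\equiv L\alpha$.
\end{dfn}

A labeling of gain $L$ gives
\begin{equation}\label{eq:gain}
\gamma(n,d)\le\sqrt2/L .
\end{equation}
Indeed, write $\alpha=y_{a,i}-y_{a,j}$ and choose the sign of $h$ so that $h\cdot\alpha>0$. Then apply Lemma~\ref{lem:witness} with $\Gamma=\Gamma(h)$, $\Gamma_+=\{\delta_j+\alpha\}$ and $\xi=\beta/L$.

In the rest of this section we embed $\ZZ^{(n-1)d}$ in $V$ using the basis $\alpha_{a,i}=y_{a,i}-y_{a,n}$, $i<n$. With this convention $e=\delta_n+\hat e$.

\begin{lem}\label{lem:register}
Let $h$ be a labeling with $h_{a,n}=0$ for all $a$. Let $m\ge1$ vectors in $\ZZ^{(n-1)d}$ be given, with entries less than $2^b$ in absolute value, where $b\ge1$. For every $d''\ge d+C'mnb$, with $C'$ absolute, $h$ extends to a balanced labeling on $d''$ parts for which each given vector is congruent to a root.
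\end{lem}

\begin{proof}
First add one part, labeled so that $h$ becomes balanced. Next add \emph{registers}. A register of value $c$ consists of two new parts $s,s'$. The first $n-1$ vertices of $s$ have label $c$, those of $s'$ have label $-c$, and both last vertices have label $0$. Parts left over at the end are labeled $0$. The result is balanced, and all congruences below refer to this final labeling.

By \eqref{eq:switch}, $\alpha_{s,1}\equiv\alpha_{s,i}\equiv-\alpha_{s',i}$ for all $i<n$. Say that the register \emph{holds} $u$ if $\alpha_{s,1}\equiv u$. A new register whose value is the level of $u$ holds $u$ in the following two cases.
\begin{itemize}
\item $u=\sum_{a\in I}\alpha_{a,i}$ for some $I\subseteq[d]$ and $i<n$. Apply \eqref{eq:switch} to $u+\alpha_{s',i}$.
\item $u$ is a signed sum of vectors held by distinct earlier registers. Choose one part $a$ from each of them according to the sign. Apply \eqref{eq:switch} to $\alpha_{s',1}+\sum_a\alpha_{a,1}$.
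\end{itemize}
So we can add, subtract and copy, and hence also double. Each given vector has the form $\sum_{l<b}2^l\sum_{i<n}(u^+_{l,i}-u^-_{l,i})$, with $u^\pm_{l,i}$ of the first type. Horner's rule computes it with $O(nb)$ registers.
\end{proof}

\begin{lem}\label{lem:block}
For large $d$ and $n\le3\log^2d$, there is a labeling of gain at least $\Lambda(n,d)\exp(-O(nd/\log d))$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:volume} with $d_1=d-\lceil d^{3/4}\rceil$ in place of $d$. Call the resulting vectors $a_i$. They live on $d_1+O(d^{2/3})$ parts, and their span $U$ has codimension $1\le t=O(nd^{2/3})$. Apply Lemma~\ref{lem:lattice}, and use \eqref{eq:phi} to define $h_{a,i}=\phi(\alpha_{a,i})$ for $i<n$ and $h_{a,n}=0$.

Now apply Lemma~\ref{lem:register} to the vectors
\[
u_1,\qquad u_t',\qquad u_{j+1}-u_j'\ \ (j<t),\qquad \textstyle\sum_ia_i .
\]
Their entries have $O(\log d)$ bits, so $O(n^2d^{2/3}\log d)=o(d^{3/4})$ additional parts suffice. We may therefore extend to exactly $d$ parts. Apart from the first two, the listed vectors have level zero. They are congruent to roots, so by \eqref{eq:switch} they are congruent to $0$.

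The edges $e_i=\delta_n+a_i$ have level zero, and their sum is a linear combination $\sum_{e\in\Gamma(h)}c_ee$. Take a fractional perfect matching with support $\Gamma(h)$. Subtract $\tau c_e$ from its value on each $e$, and add $\tau$ on each $e_i$. For small $\tau>0$ the result is again a fractional perfect matching. Hence $e_i\in\Gamma(h)$ and $a_i\equiv0$ for every $i$.

It follows that $u_j'\equiv m_ju_j$, and so $u_t'\equiv Lu_1$. Both $u_1$ and $u_t'$ are congruent to roots of nonzero level. Finally $L\ge\Lambda(n,d_1)\exp(-O(nd/\log d))$, and by \eqref{eq:Lambda} we may replace $d_1$ by $d$.
\end{proof}

\begin{lem}\label{lem:series}
Labelings of gains $L_1,L_2$ on $d\ge2$ parts of sizes $n_1,n_2$ yield a labeling of gain $L_1L_2$ on $d$ parts of size $n_1+n_2$.
\end{lem}

\begin{proof}
Let $\beta_i\equiv L_i\alpha_i$ be the two relations. Permute the parts of the second labeling so that $\alpha_2$ lies in the same part as $\beta_1$. We may scale the second labeling by a nonzero factor. We may also add a constant to that part and subtract it from another. In this way we give the two vertices of $\alpha_2$ the same labels as the corresponding vertices of $\beta_1$.

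Now take the disjoint union. Both relations persist, because a fractional perfect matching of one block extends by the diagonal of the other. Also $\alpha_2-\beta_1$ is a difference of two roots of level zero, so $\alpha_2\equiv\beta_1$. Thus $\beta_2\equiv L_1L_2\alpha_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(b)]
Let $k=\lceil\log^2d\rceil$. For $n<k$, use Lemma~\ref{lem:block} and \eqref{eq:gain}. Otherwise write $n$ as a sum of at most $n/k$ integers $n_i\in[k,2k)$. By \eqref{eq:Lambda},
\[
\sum_i\log\Lambda(n_i,d)\ge\frac{nd}2\log d-\frac nk\,O(d\log d)\ge\log\Lambda(n,d)-O(nd/\log d).
\]
Now combine Lemmas~\ref{lem:block} and~\ref{lem:series} with \eqref{eq:gain}.
\end{proof}

\section{Diameter bounds for arrays}\label{sec:diam}

A set of edges is \emph{free} if any two of its elements differ in at least two positions. All arrays constructed in this section have free support, which we need in Section~\ref{sec:nc}.

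Both lower bounds use the following observation. Let $h\cdot\one=0$, and suppose that the support of $p$ consists of a set $\Gamma$ of level zero and a set $\Gamma_+$ of edges with positive levels. As $\tau\to\infty$, $f_p(x-\tau h)$ tends to the part of the sum $f_p(x)$ indexed by $\Gamma$. That part is therefore at least $\capa(p)$, and so
\begin{equation}\label{eq:excess}
f_p(x)-\capa(p)\ge\sum_{e\in\Gamma_+}p_e\exp(\bar e\cdot x).
\end{equation}

\subsection{Diameter versus margin}

The first proposition is the gradient flow bound of \cite[Sections~3.4 and~3.5]{BFG}. We include a short proof in our normalization. Together with Theorem~\ref{thm:margin}(a), it proves Theorem~\ref{thm:general}(a).

\begin{prp}\label{prp:upper}
For $0<\eps<1$ we have $D_{n,d}(\eps)\le\gamma(n,d)^{-1}\log(1/\eps)$.
\end{prp}

\begin{proof}
Let $\gamma=\gamma(n,d)$. Fix $x$ and put $r_e=p_e\exp(\bar e\cdot x)$. Write $r=r'+r''$ with $r',r''\ge0$ and $\sum_er'_e\bar e=0$, choosing $\|r'\|_1$ maximal. By maximality, the weights in the support of $r''$ do not have $0$ in their convex hull. So $\|\nabla f_p(x)\|\ge\gamma\|r''\|_1$. By Jensen's inequality, $\capa(p)=\capa(r)\ge\|r'\|_1$. Hence
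\begin{equation}\label{eq:grad}
\|\nabla f_p(x)\|\ge\gamma\,(f_p(x)-\capa(p)).
\end{equation}
The function $g(R)=\min_{\|x\|\le R}f_p(x)-\capa(p)$ is continuous. Moving from a minimizer against the gradient shows that its upper right derivative is at most $-\gamma g(R)$. Thus $g(R)\le\exp(-\gamma R)\|p\|_1$.
\end{proof}

With four more factors, this bound is essentially attained.

\begin{prp}\label{prp:transfer}
There is $v\colon[n]^{d+4}\to\ZZ_{\ge0}$ with free support such that the array $p_e=v_e^2$ satisfies $\|p\|_1\le32n^3d$, $\capa(p)\ge\|p\|_1/4$, and
\[
D_p(\eps)\ge\gamma(n,d)^{-1}\log\frac1{4\eps}\qquad\text{for all }\eps>0 .
\]
Its support contains a set $S$ with $0<\dist(0,\conv\bar S)\le\gamma(n,d)$.
\end{prp}

\begin{proof}
Let $\gamma=\gamma(n,d)$. By the definition of the margin and Carath\'eodory's theorem, there is a random edge $e\in[n]^d$ with at most $nd$ possible values and $\|\mathbb E\bar e\|=\gamma$, together with $h\in V$ such that always $h\cdot e>0$.

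Identify $[n]$ with $\ZZ_n$. Since $\sum_ih\cdot\delta_i=0$, there is $z\colon\ZZ_n\to\RR$ with $z_{i+1}-z_i=-h\cdot\delta_i$. Label four new parts by $z$, $-z$, $0$ and $0$. Let $i,j\in\ZZ_n$ be uniform, with $e,i,j$ independent. Let $r^0$ and $r^+$ be the distributions of
\[
(\delta_i,\ i+1,\ i,\ j,\ *)\qquad\text{and}\qquad(e,\ i,\ i,\ j,\ *),
\]
where $*$ is chosen to make the sum of all coordinates zero in $\ZZ_n$. This parity condition makes the union of the two supports free. The union has $s\le2n^3d$ elements. The distribution $r^0$ has uniform marginals and lives on level zero. The distribution $r^+$ lives on positive levels, and its mean weight has norm $\gamma$. Its support is the required set $S$.

Put $v_{e'}=\big\lceil\sqrt{4s(r^0+r^+)_{e'}}\,\big\rceil$ for $e'\in[n]^{d+4}$. Then $\|v\|\le\sqrt{8s}+\sqrt s\le4\sqrt s$. So $\|p\|_1\le16s$ and $p\ge\frac14\|p\|_1(r^0+r^+)$. Jensen's inequality for $r^0$ gives $\capa(p)\ge\|p\|_1/4$. Jensen's inequality for $r^+$, combined with \eqref{eq:excess}, gives
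\[
f_p(x)-\capa(p)\ge\tfrac14\|p\|_1\exp(-\gamma\|x\|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Apply Proposition~\ref{prp:transfer} and Theorem~\ref{thm:margin}(b) with $d-4$ in place of $d$. By \eqref{eq:Lambda}, this shift changes $\log\Lambda$ by $O(n\log d)$. For $\eps\le1/16$ we have $\log\frac1{4\eps}\ge\frac12\log\frac1\eps$.
\end{proof}

\subsection{Proof outline for $3$-tensors}

For $d=3$ we cannot spend additional parts. Instead we spend a small fraction of the vertices. The construction has the following properties.

\begin{lem}\label{lem:three}
There are constants $\theta,K>0$ such that for all large $n$ there are sets $\Gamma,\Gamma_+\subseteq[n]^3$ and a labeling $h$ satisfying:
\begin{enumerate}
\item $\Gamma\cup\Gamma_+$ is free, and $m:=|\Gamma_+|=\lceil\theta n\rceil\le n$.
\item $\Gamma$ is the support of a fractional perfect matching $w$ with $w_e\ge1/9$ for all $e\in\Gamma$.
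\item The edges of $\Gamma$ have level $0$, and those of $\Gamma_+$ have level $1/m$.
\item $\sum_{e\in\Gamma_+}e=\xi+\sum_{e\in\Gamma}\lambda_ee$, where $|\lambda_e|\le K$, $\xi\in V$ and $\|\xi\|\le2.63^{-n}$.
\end{enumerate}
\end{lem}

We first deduce the remaining statements about arrays from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $p$ be the indicator of $\Gamma\cup\Gamma_+$. Since $|\Gamma|\le9n$, we have $\|p\|_1\le10n$. Since $p\ge w$, Jensen's inequality gives $\capa(p)\ge n$.

Let $x$ be an $\eps$-minimizer with $\eps\le1$. After projecting, we may assume $x\in V$, so that $\bar e\cdot x=e\cdot x$. By \eqref{eq:excess}, $\sum_{e\in\Gamma_+}\exp(e\cdot x)\le10\eps n$. Jensen's inequality turns this into
\[
\sum_{e\in\Gamma_+}e\cdot x\le m\log(10\eps/\theta).
\]
Next, $\sum_ew_e\,e\cdot x=0$ and $f_p(x)\le20n$. Therefore
\[
\sum_{e\in\Gamma}|e\cdot x|\le9\sum_{e\in\Gamma}w_e|e\cdot x|=18\sum_{e\in\Gamma}w_e\max(e\cdot x,0)\le18f_p(x)\le360n .
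\]
By item 4,
\[
-\xi\cdot x\ge m\big(\log(1/\eps)-\log(10/\theta)-360K/\theta\big).
\]
For $\eps$ below a constant $\eps_0$, the right side is at least $\frac m2\log(1/\eps)\ge\log(1/\eps)$. The Cauchy--Schwarz inequality now gives $\|x\|\ge2.63^n\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general}(c) and~\ref{thm:margin}(c)]
Lemma~\ref{lem:witness}, applied to $\xi/m$, gives a free set $S$ with $0<\dist(0,\conv\bar S)\le2.63^{-n}$.

By \eqref{eq:Lambda}, parts (a) of the two theorems give one side of each $\Theta$-estimate, and parts (b) give the other side for large $d$. For the finitely many remaining $d$, replace each edge $(i,j,k)$ of the construction by $(i,j,k,i,\dots,i)$. This preserves freeness. The distance from $0$ to $\conv\bar S$ stays positive and grows by a factor at most $\sqrt d$. The objective becomes $f_p(x_1+x_4+\dots+x_d,x_2,x_3)$, so the diameter shrinks by a factor at most $\sqrt d$.
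\end{proof}

\subsection{The construction}

A tripartite hypergraph is free exactly when any two edges share at most one vertex. While we build it, the parts may have different sizes. For a function $w$ on the edges, the \emph{load} of a vertex is the sum of $w$ over the edges containing it. The following lemma is proved in Appendix~\ref{app:complete}.

\begin{lem}\label{lem:complete}
Suppose a free tripartite hypergraph has a labeling with all edges of level zero. Suppose also that its edges carry values $w_e\in\{\frac19,\frac29,\dots,1\}$ such that all loads are at most $1$, and at most $k$ loads are less than $1$, where $k\ge1$. Then one can add $O(k)$ vertices and edges, and extend the labeling and $w$, so that these properties persist and every load equals $1$. Each added edge contains at most one original vertex.
\end{lem}

\paragraph{Parameters.}
The Mahler measure of a polynomial is $M(Q)=\exp\int_0^1\log|Q(\exp(2\pi\mathrm is))|\,ds$. It is multiplicative, and it is at least $1$ for monic $Q$. It satisfies Landau's inequality $M(Q)\le\|Q\|_2$, where norms of polynomials are norms of their coefficient vectors. By results of Boyd \cite{Boy} and Smyth \cite{Smy},
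\[
\lim_{b\to\infty}M(1+T+T^b)=1.38135\ldots
\]
Fix $b\ge5$ with $b\equiv2\pmod3$ and $M(1+T+T^b)>1.381$. Then
\[
P:=(1+T+T^b)/(1+T+T^2)
\]
is a monic integer polynomial of degree $t=b-2$, and $M(P)>1.381$.

Let $C_1$ be an absolute integer constant, fixed in the last step below. Since $1.381^3>2.633$, we can choose $\theta>0$ with $1.381^{3(1-C_1\theta)}>2.632$. Put $m=\lceil\theta n\rceil$ and $N=3(n-C_1m)$.

\paragraph{The lattice.}
Identify $\ZZ^N$ with the integer polynomials of degree less than $N$. The list $T^jP$, $0\le j<N-t$, is primitive because $P$ is monic. Let $U$ be its span. The distance from $T^jP$ to the span of its predecessors equals $\|QP\|_2$ for some monic real $Q$, and so it is at least $M(P)$. Lemma~\ref{lem:lattice} therefore gives $u_j,u_j',m_j$, where $u_j,u_j'$ have bounded coefficients, and
\begin{equation}\label{eq:L}
L\ge1.381^{N-t}\ge\sqrt2\cdot2.63^n\qquad\text{for large }n .
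\end{equation}

We now make these polynomials sparse. Let $\ell=\lceil7t^2/\theta\rceil$. Write each of them as $\sum_iT^{i\ell}R_i$ with $\deg R_i<\ell$, and replace every $R_i$ by its remainder modulo $P$. This changes the polynomial by an element of $U$. So we may assume that each $u_j$ and $u_j'$ has at most $t\lceil N/\ell\rceil$ nonzero coefficients, all bounded by a constant $B'$ that does not depend on $n$.

\paragraph{The chain.}
Take vertices $c_0,\dots,c_{N+2}$, assigned to the parts by their index modulo $3$, and the edges
\[
E_j=c_j+c_{j+1}+c_{j+b},\qquad0\le j\le N-t .
\]
Define an injective linear map $\iota$ by $\iota(T^i)=c_{i+3}-c_i$ for $i<N$. Since $(T^3-1)P=(T-1)(1+T+T^b)$,
\begin{equation}\label{eq:iota}
\iota(T^jP)=E_{j+1}-E_j .
\end{equation}
Label the chain so that $h\cdot\iota(u)=4^m\phi(u)$ for all $u$, with $\phi$ as in \eqref{eq:phi}. By \eqref{eq:iota}, all $E_j$ have the same level. Add a constant to the labels of the chain to make this level zero.

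\paragraph{The counter.}
Take new vertices $X_0,\dots,X_m$ in part 1. For $0\le s<m$, take new vertices $Y_s$ in part 2 and $Z_s$ in part 3, and let $Y_{-1}=Y_{m-1}$. Label $X_s,Y_s,Z_s$ by $s/m$, $0$, $-s/m$. For $0\le s<m$, put
\[
F_s=X_s+Y_s+Z_s,\qquad F_s^+=X_{s+1}+Y_{s-1}+Z_s .
\]
These edges have levels $0$ and $1/m$, respectively. The edges $F_s^+$ form $\Gamma_+$. Every other edge of the construction belongs to $\Gamma$. The root $\sigma_0=X_m-X_0$ has level $1$, and
\begin{equation}\label{eq:counter}
\textstyle\sum_sF_s^+=\sigma_0+\sum_sF_s .
\end{equation}

\paragraph{Gates.}
We compute with roots by the following operations. In each of them, the new vertices can be labeled so that the new edges have level zero, and we label them so.
\begin{itemize}
\item \emph{Negation} of a root $y-y'$. Take a new vertex $z$ in a second part and new vertices $o,o'$ in the third part. Add the edges $y+z+o$ and $y'+z+o'$. The output is $o-o'$. Two or three negations in a row produce a \emph{copy} of a root, with any prescribed sign and in any prescribed part.
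\item \emph{Addition} $\pm\sigma\pm\sigma'$. Make a copy $y-y'$ of $\mp\sigma$ in part 1 and a copy $z-z'$ of $\mp\sigma'$ in part 2. Add the edges $y+z+o$ and $y'+z'+o'$, with $o,o'$ new. The output is $o-o'$.
\item \emph{Identification} of two roots $\sigma,\sigma'$ of equal level. Proceed as for the addition $\sigma-\sigma'$, but take $o=o'$.
\end{itemize}
A \emph{gate} is a signed copy, an addition or an identification. Whenever a root is used as an input of a gate, we also make one spare copy, which stands in for it from then on. In this way no root is negated more than twice, and each gate adds $O(1)$ vertices and edges.

We use three groups of gates.
\begin{enumerate}
\item For $0\le i<2m$, let $\sigma_{i+1}$ be the output of the addition $\sigma_i+\sigma_i$. Then $\sigma_{2m}$ has level $4^m$.
\item From the roots $c_{i+3}-c_i$, compute the vectors $\iota(u_j)$ and $\iota(u_j')$. Call the output roots $\tau_j$ and $\tau_j'$. A combination of $s$ roots with integer coefficients bounded by $B'$ needs at most $s+B'$ gates, as in \cite{Yao}: order the terms by decreasing absolute coefficient, form the signed partial sums, and add up at most $B'$ of these. For large $n$ this group has at most $2t(t\lceil N/\ell\rceil+B')\le m$ gates.
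\item Identify $\sigma_{2m}$ with $\tau_1$, and $\tau_j'$ with $\tau_{j+1}$ for $j<t$. The levels agree by \eqref{eq:phi}.
\end{enumerate}

\paragraph{The matching.}
Set $w=1$ on the edges $F_s$ with $s\ne0$. Set $w=1/3$ on every $E_j$ that meets no edge of a gate. Set $w=1/9$ on all other edges of level zero.

A chain vertex lies in at most three edges $E_j$. It lies in at most two roots $c_{i+3}-c_i$, and hence in at most four gate edges. The vertices $X_0,X_m$ and all vertices created by gates lie in at most three edges of level zero. So all loads are at most $1$. All but $2b$ chain vertices lie in exactly three edges $E_j$. Thus, once $m\ge b$, only $O(m)$ loads are less than $1$, with an absolute implied constant.

The hypergraph built so far is free, as we check below. Apply Lemma~\ref{lem:complete} to its edges of level zero. Afterwards all loads are $1$, so the parts have equal size. This size is at most $N/3+C_1m=n$ for an absolute constant $C_1$. Finally add disjoint edges with $w=1$, on new vertices labeled $0$, until the parts have size $n$.

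\subsection{Verifying the properties}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Items 2 and 3 hold by construction.

We check item 1. The chain is free because the differences $1$, $b-1$ and $b$ are distinct. The $F_s$ are pairwise disjoint, and so are the $F_s^+$. For $m\ge3$, an edge $F_s^+$ meets an edge $F_{s'}$ in at most one vertex. The two edges of a negation each contain just one earlier vertex. The two final edges of an addition or identification each contain two earlier vertices, but these come from separate copies and lie in no common edge. In either case, the two new edges share at most one vertex. The edges from Lemma~\ref{lem:complete} keep $\Gamma$ free, and they meet each edge of $\Gamma_+$ at most once.

For item 4, let $[u]$ be the least value of $\|\lambda\|_1$ with $u=\sum_{e\in\Gamma}\lambda_ee$, or $\infty$ if there is no such $\lambda$. This quantity is subadditive and absolutely homogeneous. In a negation, input plus output is the difference of the two new edges. In an addition, the same holds for the sum of the two copies and the output. So if the inputs of a gate have been used at most $j$ times before, its output differs from the intended signed sum by a vector $u$ with $[u]=O(j+1)$. For an identification, the output is read as $0$.

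In the first group each root is used twice, so $[\sigma_{i+1}-2\sigma_i]=O(1)$. Summing a geometric series gives
\begin{equation}\label{eq:double}
[\sigma_0-4^{-m}\sigma_{2m}]=O(1).
\end{equation}
The second group has at most $m$ gates. By induction on the gates, $[\tau_j-\iota(u_j)]$ and $[\tau_j'-\iota(u_j')]$ are $O(m2^m)$. The third group gives $[\sigma_{2m}-\tau_1]=O(m)$ and $[\tau_j'-\tau_{j+1}]=O(m)$.

Next write $u_j-u_j'/m_j=Q_jP$. We claim that $\|Q_j\|_1\le n^{O(1)}$. Suppose $R=(T-\zeta)Q$ has degree less than $N$. Solve for the coefficients of $Q$ from the top if $|\zeta|\le1$, and from the bottom otherwise. This shows that each has modulus at most $\|R\|_1$, so $\|Q\|_1\le N\|R\|_1$. Applying this to the $t$ linear factors of $P$ gives $\|Q_j\|_1\le2B'N^{t+1}$, as claimed.

By \eqref{eq:iota}, $[\iota(Q_jP)]\le2\|Q_j\|_1$. Hence $[\tau_j-\tau_j'/m_j]\le2^mn^{O(1)}$. Now
\[
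\tau_1-\frac{\tau_t'}L=\sum_{j=1}^t\frac{\tau_j-\tau_j'/m_j}{m_1\cdots m_{j-1}}+\sum_{j=1}^{t-1}\frac{\tau_j'-\tau_{j+1}}{m_1\cdots m_j}.
\]
So $[\sigma_{2m}-\tau_t'/L]\le2^mn^{O(1)}\le4^m$ for large $n$. Put $\xi=4^{-m}\tau_t'/L\in V$. Then $[\sigma_0-\xi]=O(1)$ by \eqref{eq:double}, and $\|\xi\|\le2.63^{-n}$ by \eqref{eq:L}. Substituting into \eqref{eq:counter} proves item 4.
\end{proof}

\section{The noncommutative case}\label{sec:nc}

We transfer the bounds by freeness, following \cite{FR}. We use three facts from that paper.
\begin{enumerate}
\item[(F1)] $\gamma(n,d)\le\gamma_G(n,d)$ \cite[Proposition~4.6]{FR}.
\item[(F2)] If $S\subseteq[n]^d$ is free and $0\notin\conv\bar S$, then $\gamma_G(n,d)\le\dist(0,\conv\bar S)$ \cite[Propositions~4.8 and~4.13]{FR}.
\item[(F3)] If $v$ has free support, then the minimum of $f_v$ over any ball $\|X\|_F\le R$ is attained at a diagonal $X$ \cite[Theorem~4.20]{FR}. Hence, for $p_e=|v_e|^2$, we have $\capa(v)=\capa(p)$ and $D_v=D_p$.
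\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Every array used for a lower bound in Section~\ref{sec:diam} has free support and is the entrywise square of an integer tensor. So the diameter lower bounds follow from (F3).

The lower bound on the gap follows from (F1). The upper bounds follow from (F2). For bounded $d$, use the free sets from the proof of Theorem~\ref{thm:margin}(c). For large $d$, Proposition~\ref{prp:transfer} gives $\gamma_G(n,d)\le\gamma(n,d-4)$, and we apply Theorem~\ref{thm:margin}(b) and \eqref{eq:Lambda}.

It remains to bound the diameter from above, again as in \cite{BFG}. Let $u=g\cdot v$ with $g\in G$. For $k\in\SU(n)^d$, let $p^k$ be the array of squared moduli of $k\cdot u$. Then $\capa(v)=\inf_k\capa(p^k)$. Also $\nabla f_{p^k}(0)$ is the diagonal of $\nabla f_{k\cdot u}(0)$, which is a unitary conjugate of $\nabla f_u(0)$. So \eqref{eq:grad} gives
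\[
\|\nabla f_u(0)\|_F\ge\gamma(n,d)\,(\|u\|^2-\capa(v)).
\]
The left side is the norm of the Riemannian gradient of the objective at $g^\dagger g$. The end of the proof of Proposition~\ref{prp:upper} now applies to geodesic balls. It gives $D_v(\eps)\le\gamma(n,d)^{-1}\log(1/\eps)$, and Theorem~\ref{thm:margin}(a) finishes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

For $d\ge1$, let $\Delta(n,d)$ be the largest absolute determinant of a square matrix with rows of the form $(1,\hat e)$, $e\in[n]^d$. Such a matrix has order $(n-1)d+1$. Since the vectors $(1,\hat e)$ span the whole space, $\Delta(n,d)\ge1$. We first bound $\Delta$ from below and then arrange primitivity.

\begin{lem}\label{lem:rec}
If $q\equiv1\pmod n$ is prime and $q\le(1-1/n)d$, then
\[
\Delta(n,d)\ge\Delta(n,d-q)\,(\sqrt q-1)^{(q-1)(n-1)} .
\]
\end{lem}

\begin{proof}
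Identify $[n]$ with $\ZZ_n$. Let $c\colon\FF_q^\times\to\ZZ_n$ be a surjective homomorphism, and put $c(0)=0$. An optimal family on $d-q$ parts has $(n-1)(d-q)+1\ge q$ edges. Index $q$ of them by $b\in\FF_q$, and index $q$ new parts by $a\in\FF_q$. Replace edge $b$ by its $n$ extensions with new coordinates $(c(a-b)+i)_a$, for $i\in\ZZ_n$. Extend the other edges arbitrarily.

For each $b$, subtract the row with $i=0$ from the other $n-1$ rows. The matrix becomes block triangular. One diagonal block is the old matrix. The other represents the map
\[
y_{b,i}\mapsto\sum_ay_{a,\,c(a-b)+i}
\]
on $(\one_n^\perp)^q$, in the basis $y_{a,i}-y_{a,0}$. The Fourier transform on $\ZZ_n$ splits this map into the $n-1$ matrices $(\psi(c(a-b)))_{a,b}$, where $\psi$ runs over the nontrivial characters of $\ZZ_n$. Each of these is circulant. One of its eigenvalues is $1$. Each of the other $q-1$ is $1$ plus a Gauss sum of modulus $\sqrt q$.
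\end{proof}

\begin{lem}\label{lem:det}
For large $d$ and $n\le\log^3d$, we have $\Delta(n,d)\ge\Lambda(n,d)\exp(-O(nd/\log d))$.
\end{lem}

\begin{proof}
Put $E(x)=\log\Lambda(n,x)-\log\Delta(n,x)$. Let $x\in[\sqrt d,d]$ be an integer and let $r=(1-1/n)x$. Direct calculation gives
\[
\log\Lambda(n,x)-\log\Lambda(n,x/n)=\tfrac{(n-1)r}2\log r .
\]
By the Siegel--Walfisz theorem \cite{Dav}, the number of primes up to $z$ that are $1$ modulo $n$ is $\operatorname{li}(z)/\varphi(n)+O(z\exp(-c\sqrt{\log z}))$, uniformly for $n\le\log^4z$. So there is such a prime $q$ in $[(1-\log^{-2}d)r,\,r]$. It satisfies $x/n\le x-q\le2x/3$ and
\[
(q-1)\log(\sqrt q-1)\ge\tfrac r2\log r-O(x/\log d).
\]
Moreover $x-q-x/n\le x/\log^2d$. Lemma~\ref{lem:rec} and \eqref{eq:Lambda} therefore give
\[
E(x)\le E(x-q)+O(nx/\log d).
\]
Iterate from $x=d$ until $x<\sqrt d$, where $E(x)\le n\sqrt d\log d$. The errors form a geometric series with sum $O(nd/\log d)$.
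\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Put $k=(n-1)d$, $s=\lceil d^{2/3}\rceil$ and $\eta=1/\log d$. Take $k+1$ edges that attain $\Delta(n,d)$. Independently with probability $\eta$, replace each symbol of each edge by a uniform element of $[n]$. Let $A$ be the resulting matrix with rows $(1,\hat e)$. The rows are independent, and an original row $(1,\hat e)$ now has expectation $(1,(1-\eta)\hat e+\frac\eta n\one)$. So
\[
\mathbb E|\det A|\ge|\det\mathbb EA|=(1-\eta)^k\Delta(n,d).
\]
By Hadamard's inequality, always $|\det A|\le R:=(d+1)^{(k+1)/2}$.

We bound the corank of $A$ modulo a prime $\ell$ by a variant of Odlyzko's argument \cite{Odl}. Let $W\subseteq\FF_\ell^{k+1}$ be a subspace of codimension at least $s$. The set $W'=\{z:(1,z)\in W\}$ is empty or is an affine space of codimension at least $s$ in $\FF_\ell^k$. In the second case, let $W_a'$ be its projection to the first $a$ parts. The fibres of $W_a'\to W_{a-1}'$ have a common codimension $c_a\le n-1$ in $\FF_\ell^{n-1}$, and $\sum_ac_a\ge s$. So $c_a>0$ for at least $s/n$ indices $a$. The $n$ possible values of $\hat e$ on one part affinely span $\FF_\ell^{n-1}$, and each has probability at least $\eta/n$. Exposing the parts in order, we see that a given row lies in $W$ with probability at most $(1-\eta/n)^{s/n}\le\exp(-\eta s/n^2)$.

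If $A$ has corank at least $s$ modulo $\ell$, then some $s$ rows each lie in the span of their predecessors, and each of these spans has codimension at least $s$. Exposing the rows in order, this has probability at most $2^{k+1}\exp(-\eta s^2/n^2)$. The event that it happens for some prime $\ell\le R$ contributes at most
\[
R^2\,2^{k+1}\exp(-\eta s^2/n^2)\le\tfrac12(1-\eta)^k
\]
to $\mathbb E|\det A|$. Here we used $\eta s^2/n^2\ge d^{4/3}/\log^7d$ and $\log R=O(d\log^4d)$. We may therefore fix an outcome with $|\det A|\ge\frac12(1-\eta)^k\Delta(n,d)$ and with corank less than $s$ modulo every prime. Primes above $R$ do not divide $\det A$.

Now append $3s$ independent uniform $0/1$ columns. At each stage, let $\kappa_\ell$ be $k+1$ minus the rank modulo $\ell$, and let $\Phi=\sum_\ell(2^{\kappa_\ell}-1)$. Initially $\Phi\le2^s\log_2R$. A uniform $0/1$ column lies in a given proper subspace with probability at most $1/2$. So each column multiplies the expectation of $\Phi$ by at most $3/4$. At the end, $\mathbb E\Phi\le(27/32)^s\log_2R<1$.

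Thus some choice of columns gives full row rank modulo every prime, which means that the rows are primitive. By the Cauchy--Binet formula, their volume is at least $|\det A|$. Finally, regard the all-ones column and each of the $3s$ new columns as the coordinate $(a,1)$ of a new part $a$, and add zero columns for its other $n-2$ coordinates. The rows are then vectors $\hat e$ with $e\in[n]^{d'}$. Lemma~\ref{lem:det} gives the claimed volume.
\end{proof}

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

\begin{proof}
The three parts have the same total load, so their sizes differ by at most $k$. Add between $1$ and $k+1$ isolated vertices to each part to make the sizes equal. Label them so that $h\cdot\one=0$.

For each part, form a list in which every vertex $y$ appears $9(1-\mathrm{load}(y))$ times. The three lists have a common length $r$, with $9\le r=O(k)$. The labels of all list entries sum to
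\begin{equation}\label{eq:stubs}
9\Big(h\cdot\one-\sum_ew_e\,h\cdot e\Big)=0 .
\end{equation}
Define vertices $A_j,B_j,C_j$ in the three parts, for $j\in\ZZ_{3r}$. For $3\mid j$ they run through the three lists. For $3\nmid j$ they are new. Add the edges
\[
G_j=A_j+B_{j+1}+C_{j+2}\ \ (\text{all }j),\qquad G_j'=A_j+B_j+C_j\ \ (3\nmid j),
\]
with $w=1/9$ on $G_j$ and $w=8/9$ on $G_j'$. Every load is now $1$.

Each $G_j$ contains exactly one list entry, and the $G_j'$ contain none. Each new vertex lies in exactly one edge of each type. An edge $G_j$ meets an edge $G_i'$ at most once. So the hypergraph remains free.

It remains to label the new vertices. Form a bipartite graph whose nodes are the $G_j$ and the $G_i'$, with one link for each new vertex. This graph is connected: at least one of $G_{j+1}'$ and $G_{j+2}'$ exists, and it is adjacent to both $G_j$ and $G_{j+1}$. We need real values on the links with a prescribed sum at every node. That sum is $0$ at $G_i'$, and it is minus the label of the list entry at $G_j$. In a connected bipartite graph, such values exist whenever the prescribed sums on the two sides have equal totals, as one sees by removing leaves from a spanning tree. Both totals are zero by \eqref{eq:stubs}.
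\end{proof}

\end{document}
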